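# Balanced partitions of a sample and the sharp size of model-free subsamples for Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy distance-based subsampling Markov chain Monte Carlo (MCMC) replaces $N$ observations by $n$ equally weighted ones, chosen without reference to the model. We determine the smallest order of $n$ at which any such method can reproduce the posterior, and show that the entire dataset can be cut into subsamples of that order. The main tool is a partition theorem. With high probability, $N$ independent bounded vectors of fixed dimension that satisfy a minorization condition can be split into blocks of *bounded* size whose means agree to within any prescribed power of $1/N$. No vector is left over, and the running time is $O(N^{1+\varepsilon})$. From this we build a model-free rule that splits independent, identically distributed data on $[0,1]^p$ into $N/n$ shards, where $n$ divides $N$. For all but a vanishing fraction of the shards, the shard posterior approaches the full posterior in total variation in two settings. If $n/N$ is bounded below, this holds for every data distribution and every regular parametric model. If in addition the data density is bounded above and below and the score has Hölder smoothness $s$, then $n\gg N^{p/(2s+p)}$ already suffices. Neither order can be lowered by any model-free rule, even with unequal probability weights. The constants are large, and the results are theoretical.

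**Keywords** Bayesian inference, balanced partition, divide-and-conquer, energy distance, Markov chain Monte Carlo, subsampling

**MSC(2020)** 62D05, 62F15, 60C05, 65C05

## 1 Introduction

Each iteration of the Metropolis-Hastings (MH) algorithm evaluates the likelihood of every observation, which is expensive for large datasets. There are two usual remedies [3]. Subsampling methods estimate the likelihood from part of the data. Divide-and-conquer methods run a chain on each of several shards and then recombine the outputs [18, 20]. With random subsets, both face the same difficulty. The posterior has width $N^{-1/2}$, whereas an estimate based on $n$ random observations is displaced by about $n^{-1/2}$.

Wang, Sun and Liu [25] proposed to choose the subset by design. Their EDSS-MCMC algorithm selects $n$ observations close to the full data in energy distance, raises their likelihood to the power $N/n$, and runs an ordinary MH chain. The selection does not involve the model, so one subsample can be reused for many analyses. Their experiments are encouraging with at most one percent of the data. However, their total variation bound [25, Corollary 3.6] is a multiple of the acceptance rate times a factor that is at least one. It does not tend to zero, and so does not say how large $n$ must be.

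Two questions lie behind that proposal. How small can a model-free subsample be if it is to reproduce the posterior? Is such a subsample exceptional, or can all the data be divided into subsamples that are equally good? A positive answer to the second question would join the two remedies, since the shard posteriors would need no recombination.

In this paper, we answer both questions for independent data of fixed dimension. Theorem 3.1 shows that bounded random vectors satisfying a minorization condition can be partitioned exactly into blocks of bounded size with almost identical means. Applied to local polynomial features, it gives shards of the following sizes.

| Data distribution on $[0,1]^p$ | Models served by one rule | Sufficient size | No model-free rule works if |
|---|---|---|---|
| arbitrary | all regular models | $\liminf n/N>0$ | $\liminf n/N=0$ |
| density bounded above and below | regular models with score in $C^s$ | $n/N^{p/(2s+p)}\to\infty$ | $\liminf n/N^{p/(2s+p)}=0$ |

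No logarithmic factors are lost. The first row shows that a fixed sampling fraction, as in the experiments of [25], is exactly the regime in which one subsample can serve every regular model.

The rest of this paper has the following plan. Section 2 fixes notation and reviews earlier work. Section 3 states the partition theorem, the algorithm and the bounds. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Background and related work

### 2.1 Subsample posteriors

Let $X_1,\dots,X_N$ be independent with distribution $F$ on $[0,1]^p$, where $p$ is fixed. Write $Qg=\int g\,dQ$. Let $F_N$ be the empirical distribution of the data, and $F_S$ that of the observations indexed by $S$. Given a prior $\pi_0$, a log-likelihood $\ell_\theta(x)=\log f(x|\theta)$ and a finitely supported probability measure $Q$, put

$$\pi_Q(d\theta)\propto\exp\{NQ\ell_\theta\}\,\pi_0(d\theta).$$

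The full posterior is $\pi=\pi_{F_N}$. The EDSS-MCMC chain on a subsample $S$ has invariant distribution $\pi_S=\pi_{F_S}$ and uses $|S|$ likelihood terms per iteration. A *model-free rule of size $n$* produces a probability measure $Q$ with at most $n$ atoms, using only the data and independent randomness.

A model is *regular* at $F$ if the following conditions hold. It need not be correctly specified.

(R.1) The parameter set $\Theta\subset\mathbb R^d$ is compact and convex. Each map $\theta\mapsto\ell_\theta(x)$ is twice continuously differentiable, and $\sup_\theta(|\ell_\theta|+\|\nabla^2\ell_\theta\|)$ is $F$-integrable.

(R.2) The function $\theta\mapsto F\ell_\theta$ has a unique maximizer $\theta_0$, which is an interior point. The matrix $\Gamma=-F\nabla^2\ell_{\theta_0}$ is positive definite, and the score $u=\nabla\ell_{\theta_0}$ is in $L^2(F)$.

(R.3) The prior has a bounded density that is continuous and positive at $\theta_0$.

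These conditions impose no smoothness in $x$. Some results also use the following condition.

(D) $F$ has a density with values in $[\kappa^{-1},\kappa]$.

For $s>0$, let $C^s$ be the space of functions on $[0,1]^p$ whose derivatives up to order $\lceil s\rceil-1$ are bounded, the highest being Hölder continuous with exponent $s+1-\lceil s\rceil$. Its norm is $\|\cdot\|_s$. Let $C^0$ be the space of continuous functions.

### 2.2 Representative subsets and balanced partitions

**Representative subsets.** Mak and Joseph [15] bound integration error by the square root of the energy distance. For targets satisfying (D), the optimal order of that distance is $n^{-1-1/p}$ [6]. At this order, their bound gives the accuracy $o(N^{-1/2})$ only when $n\gg N^{p/(p+1)}$. Kernel thinning and related discrepancy methods reach errors of about $1/n$ with equal weights [8, 9, 19], which corresponds to $n$ of about $\sqrt N$. Smaller coresets are available with unequal weights [14], or when the model is known [5, 16]. Limits on generic subsampling MCMC are studied in [12].

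**Randomized integration.** The optimal rate $n^{-1/2-s/p}$ for $C^s$ integrands, with freely chosen nodes, is due to Bakhvalov [2]. Haber [11] attains it by applying, in each cell of a grid, a random formula that is unbiased and exact for polynomials. We follow that plan, but our nodes must be observations, the weights must be equal, and each observation must be used exactly once. Our lower bound adapts Bakhvalov's random bumps. The first row of the table rests on fine stratification, an idea familiar from balanced sampling [7] and matched-pair experiments [1].

**Partitions.** Vakayil and Joseph [23] give heuristics for splitting data into statistically similar parts. The differencing method [13] and its vector version [21] balance two parts very accurately, but those parts are large. Complete mixability [24] is a population analogue of partitioning into small blocks with equal sums. We know of no earlier result giving bounded blocks, no leftover observations and arbitrary polynomial accuracy together. Our proof borrows three ideas: the Steinitz lemma [10], cancellation of digits in successive rounds [4, 13], and the reservation of an absorbing structure [17].

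## 3 Main results

### 3.1 A partition theorem

Independent random vectors in $[-1,1]^D$ satisfy *Condition* (M), with constants $q\in\mathbb N$ and $\gamma,r>0$, if the following holds. The law of the sum of any $q$ of them dominates $\gamma$ times the uniform distribution on some axis-parallel cube of side $r$.

**Theorem 3.1.** *Fix $D,q,\gamma,r$, $A>0$ and $\varepsilon\in(0,1/2]$. There is an $m_0$ such that, for each $m\geqslant m_0$ and all sufficiently large $K$, the following holds. If $Y_1,\dots,Y_{Km}$ satisfy* (M)*, then with probability at least $1-\exp(-K^{1/3})$ their indices can be partitioned into blocks $I_1,\dots,I_K$ of size $m$ with*

$$\max_{j\leqslant K}\bigg\|\frac1m\sum_{i\in I_j}Y_i-\frac1{Km}\sum_{i=1}^{Km}Y_i\bigg\|_\infty\leqslant K^{-A}.\tag{3.1}$$

*A deterministic algorithm finds the partition in $O(K^{1+\varepsilon})$ arithmetic operations. The algorithm, the implied constant and the lower limit on $K$ depend only on $m$ and the fixed constants.*

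The block size does not grow with $K$. The difficulty is the last blocks: if balanced blocks are removed greedily, few choices remain for those at the end. We avoid this by reserving pairs of opposite vectors. A pair kept whole contributes nothing to its block, while a pair split between two blocks transfers an adjustable amount from one to the other. The Steinitz lemma orders the other vectors so that bounded transfers suffice. One round of this procedure equalizes a fixed fraction of $\log K$ binary digits. The digits not yet examined are still random, and they supply the pairs for the next round.

### 3.2 The balanced shard algorithm

Fix $k\in\mathbb N$, $\kappa\geqslant1$, $A\geqslant1$ and $\varepsilon\in(0,1/2]$. Let

$$\phi(z)=(z^\alpha)_{1\leqslant|\alpha|\leqslant k}\in\mathbb R^D$$

be the vector of nonconstant monomials of degree at most $k$ in $p$ variables. Lemma A.3 provides constants in (M) for these features, and Theorem 3.1 then provides $m_0$. From now on, $N=Kn$ with $K$ an integer and $n\geqslant4\kappa m_0$.

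**Algorithm 1: Balanced shard MCMC**

**Input:** $X_1,\dots,X_N$ and $n$. **Output:** shards $S_1,\dots,S_K$ of size $n$, and posterior draws.

1. Put $R=\lfloor\{n/(4\kappa m_0)\}^{1/p}\rfloor$ and $h=1/R$. Divide $[0,1]^p$ into $R^p$ cells of side $h$, ordered so that consecutive cells share a face.
2. List the observations by cell, and within a cell by index. Write $n=n_1+\dots+n_G$ with $m_0\leqslant n_c<2m_0$. Cut the list into consecutive groups of sizes $Kn_1,\dots,Kn_G$.
3. Let $x_c$ be the centre of the first cell of group $c$. If the group lies in at most two consecutive cells, apply Theorem 3.1 to its vectors $\phi((X_i-x_c)/(2h))$, obtaining $K$ blocks of size $n_c$. If it does not, or $K$ is too small, or the procedure fails, cut the group into $K$ equal blocks in list order.
4. Independently for each group, assign its $K$ blocks to the $K$ shards by a uniform random permutation.
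5. Run the MH algorithm with target $\pi_{S_j}$ on one shard, or on several in parallel.

Steps 1–4 never evaluate the likelihood, and they take $O(N^{1+\varepsilon})$ operations.

### 3.3 Theoretical analysis

The shards are exchangeable given the data. Write $S=S_1$. Constants $C$ may depend on $p,s$ and the constants of the algorithm, but not on $n$, $K$ or the integrand.

**Proposition 3.2.** (i) *For every $F$ and every $g\in L^2(F)$, we have $nE\{(F_S-F_N)g\}^2\to0$ as $n\to\infty$, uniformly in $K$.*

(ii) *Under* (D)*, for $0<s\leqslant k+1$ and $g\in C^s$,*

$$E\{(F_S-F_N)g\}^2\leqslant C\|g\|_s^2\big(n^{-1-2s/p}+n^{-1-2/p}K^{-2A}\big).$$

(iii) *Under* (D)*, for $0<s\leqslant k+1$, with probability at least $1-Cn\exp(-K^{1/3})$,*

$$\max_j|(F_{S_j}-F_N)g|\leqslant C\|g\|_s\big(n^{-s/p}+K^{-A}\big)\quad\text{for all }g\in C^s.$$

The factor $1/n$ in (ii) comes from unbiasedness. The blocks partition each group, so a random block has exactly the right expectation for every integrand, however rough.

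**Theorem 3.3.** *Suppose that the model is regular at $F$, that $N\to\infty$, and that one of the following holds:*

(i) *$n/N$ is bounded away from zero;*

(ii) *Condition* (D) *holds, the components of the score $u$ lie in $C^s$ for some $0<s\leqslant k+1$, and $n/N^{p/(2s+p)}\to\infty$.*

*Then the shards of Algorithm 1 satisfy*

$$E\|\pi_S-\pi\|_{TV}=E\bigg[\frac1K\sum_{j=1}^K\|\pi_{S_j}-\pi\|_{TV}\bigg]\longrightarrow0.$$

Uniform subsampling fails even in case (i). For fixed $K\geqslant2$, it gives $\sqrt N(F_S-F_N)u$ the limiting covariance $(K-1)Fuu^{\mathsf T}$, so the posterior is displaced by a nonvanishing multiple of its width.

The next theorem shows that both orders are optimal. The rule may use unequal weights and synthetic points, and it may know $F$.

**Theorem 3.4.** *Let $F$ be uniform on $[0,1]^p$, let $s\geqslant0$, and suppose that*

$$\liminf_{N\to\infty}n_N/N^{p/(2s+p)}=0.$$

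*For any sequence of model-free rules $Q_N$ of sizes $n_N$, there is a fixed, correctly specified, regular one-parameter exponential family with score in $C^s$ such that*

$$\limsup_{N\to\infty}E\|\pi_{Q_N}-\pi\|_{TV}=1.$$

With larger shards, regularity can be dropped and every shard is accurate. The posterior may then be multimodal or far from Gaussian.

**Corollary 3.5.** *Assume* (D)*, $p<s\leqslant k+1$, and $n\leqslant N^{1-\delta}$ with $A\delta>1$. With probability tending to one,*

$$\max_j\|\pi_{S_j}-\pi\|_{TV}\leqslant C\sup_\theta\|\ell_\theta\|_s\,\big(Nn^{-s/p}+N^{1-A\delta}\big)$$

*holds simultaneously for all parameter spaces, all priors and all models with $\sup_\theta\|\ell_\theta\|_s<\infty$.*

**Remark 3.6.** For any dataset, the expected energy distance between $F_S$ and $F_N$ is at most $Cn^{-1-1/p}$, which is the order of optimal quantization in [6]. The partition also gives a check on accuracy. For $K\geqslant2$, conditionally on the data,

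$$E\{(F_{S_1}-F_{S_2})g\}^2=\frac{2K}{K-1}E\{(F_S-F_N)g\}^2.$$

Thus two shards give an unbiased estimate of the mean squared error of either one.

## 4 Examples

### 4.1 Exponential families

When a sufficient statistic is known, Theorem 3.1 can be applied to it directly, and the shards have bounded size.

**Corollary 4.1.** *Let $f(x|\theta)\propto f_0(x)\exp\{\theta^{\mathsf T}T(x)\}$, where $T$ and $\Theta$ are bounded. Suppose that some convolution power of the law of $T(X_1)$ has a nonzero absolutely continuous part. For every $A>0$ there is an $m$ with the following property. As $N\to\infty$ through multiples of $m$, with probability tending to one the data can be partitioned into shards of size $m$ such that $\max_j\|\pi_{S_j}-\pi\|_{TV}\leqslant N^{-A}$ for every prior.*

### 4.2 Binary responses

Theorem 3.3(i) applies to data in $\mathbb R^p$, including discrete coordinates, after a coordinatewise injective measurable map into $[0,1]^p$. It therefore covers logistic regression with Gaussian covariates, as in [25, Subsection 4.3], when the prior is restricted to a compact convex neighbourhood of the true parameter.

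Some condition such as (D) is needed in case (ii). For Bernoulli data, an equally weighted subsample mean is a multiple of $1/n$, while the full mean fluctuates on the scale $N^{-1/2}$. For a prescribed size $n=O(\sqrt N)$, their difference cannot be $o_P(N^{-1/2})$.

## 5 Discussion

We have identified the order of the smallest model-free subsample that reproduces a regular posterior, and shown that the whole sample can be divided into subsamples of this order. For $s>0$, we have not treated the boundary case in which $n/N^{p/(2s+p)}$ stays bounded away from zero and infinity.

The construction is not a practical implementation, and we report no simulations. Our bound on $m_0$ is doubly exponential in $AD/\varepsilon$, and finding the smallest possible block size is a natural next problem. The dimension is fixed throughout. In growing dimension, related balancing problems are hard under lattice assumptions [22]. Dependent data and online selection, both of interest in [25], are not covered.

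## Appendix A

Floors of vectors are taken coordinatewise. Operation counts treat real arithmetic and the floor function as unit-cost operations. We repeatedly use the Chernoff bound: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

The first lemma is the Steinitz lemma of [10]. We include its proof to record the cost when values are repeated.

**Lemma A.1.** *Any $M$ vectors in $\mathbb R^D$ with sum zero and sup norms at most $\rho$ can be ordered so that all partial sums have sup norm at most $D\rho$. If they take $T$ distinct values, this needs $O(MT)$ operations for fixed $D$.*

*Proof.* Partial sums of at most $D$ terms satisfy the bound trivially. For $i=M,M-1,\dots,D$, we construct nested multisets of size $i$, in which the value $v$ has multiplicity $c_v$, together with weights satisfying

$$0\leqslant\lambda_v\leqslant c_v,\qquad\sum_v\lambda_vv=0,\qquad\sum_v\lambda_v=i-D.$$

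The sum of such a multiset is $\sum_v(c_v-\lambda_v)v$, which has norm at most $D\rho$. Start with $\lambda_v=c_v(M-D)/M$.

For $i>D$, rescale the weights to have total $i-1-D$. Then move to a vertex of the polytope defined by the bounds and the $D+1$ equations. Eliminating along linear dependencies among $D+2$ variables at a time does this in $O(T)$ operations. At a vertex, at most $D+1$ weights lie strictly between their bounds, and $\sum_v(c_v-\lambda_v)=D+1$. Hence $c_v-\lambda_v\geqslant1$ for some $v$. Remove one copy of this $v$ and place it in position $i$. □

The next lemma is deterministic and describes one round.

**Lemma A.2.** *Let $D,\Lambda\in\mathbb N$ and $\eta\in(0,1]$. Put $L=2D\Lambda+1$ and $H=2^{D+4}L$, and let $B\geqslant4H/\eta$ be an integer. Let $b\geqslant2$ be even, $W=(2b+1)^D$ and $K\geqslant W$. Suppose that $y_1,\dots,y_{KB}\in\mathbb Z^D$ satisfy:*

(a) *$\|y_i-y_{i'}\|_\infty\leqslant\Lambda b$ for all $i,i'$;*

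(b) *for some $a\in\mathbb Z^D$, each lattice point of $a+[-b,b]^D$ occurs at least $\eta KB/W$ times.*

*Then the vectors can be partitioned into $K$ blocks of size $B$ whose sums differ by at most $1$ in each coordinate. Given $a$, this takes $O(KW)$ operations for fixed $D,\Lambda,B$.*

*Proof.* The blocks will have equal sizes, so we may translate and assume that $a=0$.

*Reserving pairs.* A pair with label $v$ consists of one vector equal to $v$ and another equal to $-v$. Reserve $HK$ disjoint pairs, using each lattice point of $[-b,b]^D$ as a label either $\lfloor HK/W\rfloor$ or $\lceil HK/W\rceil$ times. This is possible by (b), because each value is needed at most

$$2\lceil HK/W\rceil\leqslant4HK/W\leqslant\eta KB/W$$

times.

*Ordering the rest.* Centre the other $K(B-2H)$ vectors at their mean and order them by Lemma A.1, with $\rho=\Lambda b$. Cut the ordered list of uncentred vectors into $K$ runs of length $B-2H$. Let $\sigma_c$ be the sum of run $c$, let $\bar\sigma$ be the average of these sums, and set

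$$t_c=\sigma_1+\dots+\sigma_c-\lfloor c\bar\sigma\rfloor\in\mathbb Z^D.$$

Then $t_0=t_K=0$ and $\|t_c\|_\infty\leqslant D\Lambda b+1\leqslant Lb/2$.

*Representing the transfers.* For $c=1,\dots,K$, write $t_c$ as a sum of $L$ lattice points of $[-b/2,b/2]^D$. Process all these summands in turn. For a summand $v$, choose a lattice point $v'\in[-b/2,b/2]^D$ such that the labels $v'$ and $v-v'$ both have at least two unused pairs. Use one pair with each label.

Such a choice always exists. A label with fewer than two unused pairs has been used at least $HK/W-2\geqslant HK/(2W)$ times. At most $2LK$ pairs are ever used, so there are at most $4LW/H=2^{-D-2}W$ such labels. They exclude at most $2^{-D-1}W$ choices of $v'$, out of $(b+1)^D\geqslant2^{-D}W$. We thus obtain, for each $c$, a collection of $2L$ pairs whose labels sum to $t_c$, and these collections are disjoint.

*Assembling the blocks.* Put run $c$ in block $c$. From each pair used for $t_c$, put the member equal to minus the label in block $c$, and the other member in block $c+1$, counted cyclically. Finally, give each block $H-2L$ unused pairs, kept whole. Block $c$ has

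$$(B-2H)+4L+2(H-2L)=B$$

members, and its sum is

$$\sigma_c-t_c+t_{c-1}=\lfloor c\bar\sigma\rfloor-\lfloor(c-1)\bar\sigma\rfloor.$$

Each coordinate of this sum is the corresponding coordinate of $\lfloor\bar\sigma\rfloor$, or exceeds it by one.

There are $O(W)$ distinct values, and each search for $v'$ costs $O(W)$. This gives the operation count. □

**Proof of Theorem 3.1.**

*Step 1. Two block sizes suffice.* For each $w\in\{2,3\}$, we prove the result for one block size $m^{(w)}$ that is a power of $w$, with failure probability $O(\exp(-K^{2/5}))$. Every $m\geqslant m_0:=m^{(2)}m^{(3)}$ is a sum of copies of these two coprime numbers. Split the indices into corresponding portions of sizes $Km^{(2)}$ and $Km^{(3)}$, partition each portion, and unite the $j$-th blocks. The deviation in (3.1) is a convex combination of the deviations within the portions. A union bound then gives the theorem.

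*Step 2. Uniform components.* Fix $w$, and let $q'\geqslant q$ be a power of $w$. Add the vectors in consecutive $q'$-tuples to obtain independent *items* $V_1,\dots,V_M\in[-q',q']^D$. Let $\delta_0\in(r/8,r/4]$ be a power of two.

Each item is the sum of a vector as in (M) and an independent bounded remainder. The remainder lies in some cube of side $r/2$ with probability at least $\lceil4q'/r\rceil^{-D}$. The corresponding translates of the cube in (M) share a cube of side $r/2$, which contains a dyadic cube of side $\delta_0$. Thus the law of $V_i$ dominates $\gamma'$ times the uniform distribution on a dyadic cube of side $\delta_0$, for a constant $\gamma'\in(0,1)$.

We may therefore generate the items as follows. Mark each index independently with probability $\gamma'$. Draw a marked item uniformly from its cube, and an unmarked item from the residual law. The marks are used only in the analysis. Except with probability $e^{-\gamma'M/8}$, at least $\gamma'M/2$ items are marked.

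*Step 3. Constants.* Let $J=\lceil AD/\varepsilon\rceil+1$, $\mu_0=1$ and $\Lambda_0=\lceil2q'/\delta_0\rceil$. For $0\leqslant j<J$, define

$$\Lambda_j'=4(\Lambda_j+\mu_j),\qquad\nu_j=(\Lambda_j'+9)^D,\qquad\eta_j=\frac{\gamma'}{2^{D+2}\nu_j}.$$

Let $B_j$ be the least power of $w$ allowed in Lemma A.2 with $\Lambda=\Lambda_j'$ and $\eta=\eta_j$. Put $\mu_{j+1}=B_j\mu_j$ and $\Lambda_{j+1}=\mu_{j+1}+1$. None of these numbers depends on $K$. Set $m^{(w)}=q'\mu_J$, so that $M=K\mu_J$, and write $K_j=M/\mu_j$.

Let $\beta$ be the largest power of two with $\beta^D\leqslant K^\varepsilon$. For large $K$, we have $\beta\geqslant8$. Put $b=\beta/4$, $W=(2b+1)^D$ and $\delta_j=\delta_0\beta^{-j}$. Then $2^{-D}\beta^D\leqslant W\leqslant\beta^D\leqslant K$.

*Step 4. The rounds.* We maintain the following property. After $j$ successful rounds, the items form $K_j$ blocks of size $\mu_j$, and the block sums differ pairwise by at most $\Lambda_j\delta_j$ in sup norm. Moreover, the blocks and the success of these rounds are determined by the truncated values $\lfloor V_i/\delta_j\rfloor$. Singletons have this property for $j=0$.

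Given the blocks after round $j$, compute for each block $I$

$$y_I=\sum_{i\in I}\lfloor V_i/\delta_{j+1}\rfloor\in\mathbb Z^D.$$

These vectors differ pairwise by at most $\Lambda_j\beta+\mu_j\leqslant\Lambda_j'b$. This is hypothesis (a) of Lemma A.2.

To verify (b), condition on the marks, the unmarked items and all the values $\lfloor V_i/\delta_j\rfloor$. The blocks are then fixed, and the marked items are independent and uniform on dyadic cubes of side $\delta_j$. If at least $\gamma'M/2$ items are marked, then at least $\gamma'K_j/2$ blocks contain one. Choose the first marked item in each such block, and condition also on all the items not chosen. For these blocks, the $y_I$ are now independent, and each is uniform on a fixed translate of $\{0,\dots,\beta-1\}^D$.

Each translate contains the lattice points of a cube $a+[-b,b]^D$ with $a\in b\mathbb Z^D$. This $a$ is within $4b$ of $y_I$, so by (a) at most $\nu_j$ different values of $a$ occur. Some $a$ is therefore shared by at least $\gamma'K_j/(2\nu_j)$ blocks. Among them, each lattice point of $a+[-b,b]^D$ is hit a binomial number of times, with mean at least

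$$\frac{\gamma'K_j}{2\nu_j\beta^D}\geqslant\frac{2\eta_jK_j}{W}.$$

By the Chernoff and union bounds, (b) holds except with conditional probability $W\exp(-cK^{1-\varepsilon})$, where $c>0$ is a constant. This is $O(\exp(-K^{2/5}))$.

The algorithm finds a suitable $a$ by tallying the $y_I$ and testing the boundedly many candidates in $b\mathbb Z^D$. It reports failure if there is none. Otherwise, Lemma A.2 merges the blocks into $K_{j+1}\geqslant K$ blocks of $\mu_{j+1}$ items whose integer sums differ by at most one. Their true sums then differ by at most $(1+\mu_{j+1})\delta_{j+1}$. The round has used only the values $\lfloor V_i/\delta_{j+1}\rfloor$, so the property holds for $j+1$.

*Step 5. Conclusion.* After $J$ rounds there are $K$ blocks. Since $\beta>K^{\varepsilon/D}/2$, their sums differ by at most

$$\Lambda_J\delta_0\beta^{-J}=O(K^{-A-\varepsilon/D}).$$

This implies (3.1) for large $K$. Each of the $J$ rounds costs $O(KW)=O(K^{1+\varepsilon})$. □

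**Lemma A.3.** *Let $Z_1,Z_2,\dots$ be independent points of $[-1,1]^p$. Suppose that each has density at least $\kappa^{-2}$ on a cube from a fixed finite list. Then the vectors $\phi(Z_i)$ satisfy* (M) *with $q=D$, and with $\gamma,r$ depending only on $p,k,\kappa$ and the list.*

*Proof.* The vectors $\partial_a\phi(z)$, for $1\leqslant a\leqslant p$ and $z\in\mathbb R^p$, span $\mathbb R^D$. Otherwise a nonzero polynomial without constant term would have zero gradient. Hence, for some $a_1,\dots,a_D$, the polynomial

$$\det[\partial_{a_1}\phi(z_1),\dots,\partial_{a_D}\phi(z_D)]$$

is not identically zero. It is therefore nonzero at an interior point of any product of $D$ cubes. Near that point, replacing the coordinates $z_{1,a_1},\dots,z_{D,a_D}$ by $\sum_l\phi(z_l)$ is a diffeomorphism. Changing variables and integrating out the other coordinates shows that the law of the sum dominates a positive multiple of Lebesgue measure on a cube. Only finitely many products of cubes occur. □

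In Algorithm 1, we use the list consisting of $[-1/4,1/4]^p$ and its $2p$ face neighbours.

**Proof of Proposition 3.2.** Let $e_c$ be the mean of $g$ over the block of group $c$ assigned to $S$, minus its mean $\bar g_c$ over the group. Given the data, the $e_c$ are independent and centred, and

$$(F_S-F_N)g=\sum_c\frac{n_c}{n}e_c.\tag{A.1}$$

Let $w_c$ be the number of cells from the first to the last cell of group $c$, inclusive. The group has diameter at most $\sqrt p\,\min(w_ch,1)$. Also $h\leqslant Cn^{-1/p}$ and $\sum_cw_c\leqslant R^p+G\leqslant2n$. Consequently, for every dataset,

$$\sum_c\operatorname{diam}(\text{group }c)\leqslant Cnh.\tag{A.2}$$

(i) Define the seminorm $\omega$ by

$$\omega(g)^2=\frac1N\sum_c\sum_{i\in\text{group }c}\{g(X_i)-\bar g_c\}^2.$$

By (A.1) and Jensen's inequality within blocks,

$$nE\{(F_S-F_N)g\}^2\leqslant2m_0E\omega(g)^2.$$

We always have $E\omega(g)^2\leqslant Fg^2$. For Lipschitz $g$, (A.2) gives $\omega(g)^2\leqslant C\operatorname{Lip}(g)^2h\to0$. Lipschitz functions are dense in $L^2(F)$, which proves (i).

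(ii) Under (D), each cell has expected count at least $4m_0K$. If $w_c=l+2$ with $l\geqslant1$, then the $l$ intermediate cells together contain fewer than $2m_0K$ observations. For a given run of $l$ cells, this has probability at most $e^{-lK/2}$. There are at most $n$ such runs, and different groups give different runs. Therefore, for each fixed $t\geqslant0$,

$$E\sum_cw_c^t\,\mathbf 1\{w_c\geqslant3\}\leqslant n\sum_{l\geqslant1}(l+2)^te^{-lK/2}\leqslant C_tne^{-K/2}.\tag{A.3}$$

Call a group *balanced* if $w_c\leqslant2$ and its blocks satisfy (3.1). Condition on the cell containing each observation. This fixes the groups and leaves the observations independent. If $w_c\leqslant2$, the rescaled points of group $c$ satisfy the hypothesis of Lemma A.3. By Theorem 3.1, the group is then unbalanced with probability at most $C\exp(-K^{1/3})$, where $C$ is enlarged to cover small $K$. Together with (A.3), this gives

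$$E\sum_cw_c^2\,\mathbf 1\{c\text{ unbalanced}\}\leqslant Cn\exp(-K^{1/3}).\tag{A.4}$$

Expand $g$ about $x_c$ to degree $\lceil s\rceil-1\leqslant k$. On group $c$, the remainder is at most $C\|g\|_s(w_ch)^s$. The constant term does not contribute to $e_c$. The other terms are at most $C\|g\|_sw_ch$, and they form a linear combination of the features with coefficients at most $C\|g\|_sh$. Hence, whichever block is assigned,

$$|e_c|\leqslant C\|g\|_s\big[(w_ch)^s+hK^{-A}+w_ch\,\mathbf 1\{c\text{ unbalanced}\}\big].\tag{A.5}$$

By (A.1), the mean squared error is at most $(2m_0/n)^2\sum_cEe_c^2$. Now use (A.3)–(A.5) and $\exp(-K^{1/3})\leqslant CK^{-2A}$.

(iii) By (A.4), all groups are balanced with the stated probability. On this event, (A.1) and (A.5) give the bound for every shard and every $g$. □

The next lemma is the usual Laplace argument, stated for a general random measure.

**Lemma A.4.** *Let the model be regular at $F$,* *and let $Q_N$ be random finitely supported probability measures. Suppose that $Q_Ng\to Fg$ in probability for each $g\in L^1(F)$, and that $Z_N=\sqrt NQ_Nu=O_P(1)$. Then the law of $\sqrt N(\theta-\theta_0)$ under $\pi_{Q_N}$ is within $o_P(1)$ of $\mathcal N(\Gamma^{-1}Z_N,\Gamma^{-1})$ in total variation.*

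*Proof.* By (R.1), the functions $\ell_\theta$ and the entries of $\nabla^2\ell_\theta$ can be covered by finitely many brackets of arbitrarily small $L^1(F)$ size. Since $Q_N$ is a positive measure, $Q_N\ell_\theta$ and $Q_N\nabla^2\ell_\theta$ converge uniformly in probability to their $F$-integrals. By (R.2), there are $\rho,c>0$ such that, with probability tending to one,

$$-Q_N\nabla^2\ell_\theta\succeq cI\ \text{ if }|\theta-\theta_0|\leqslant\rho,\qquad Q_N(\ell_\theta-\ell_{\theta_0})\leqslant-c\ \text{ otherwise}.$$

Write $\pi_0$ also for the prior density. The variable $t=\sqrt N(\theta-\theta_0)$ has unnormalized density

$$\pi_0(\theta_0+t/\sqrt N)\exp\{NQ_N(\ell_{\theta_0+t/\sqrt N}-\ell_{\theta_0})\}.$$

Its mass on $|t|>\rho\sqrt N$ is $O(N^{d/2}e^{-cN})$. On the remaining set, it is bounded by a constant multiple of $\exp(t^{\mathsf T}Z_N-c|t|^2/2)$. On bounded sets, Taylor's formula shows that it differs uniformly by $o_P(1)$ from

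$$\pi_0(\theta_0)\exp(t^{\mathsf T}Z_N-t^{\mathsf T}\Gamma t/2).$$

Since $Z_N$ is tight, the two functions differ by $o_P(1)$ in $L^1$. The integral of the second is bounded away from zero, so we may normalize. □

**Proof of Theorem 3.3.** In both cases $n\to\infty$. Given the data, each observation belongs to $S$ with probability $1/K$. Hence $E|(F_S-F_N)g|\leqslant2F|g|$. Truncation and Proposition 3.2(i) then give $F_Sg\to Fg$ in probability for every $g\in L^1(F)$.

In case (i), $K$ is bounded, so Proposition 3.2(i) yields $NE|(F_S-F_N)u|^2\to0$. In case (ii), Proposition 3.2(ii) yields

$$NE|(F_S-F_N)u|^2=O\big(Nn^{-1-2s/p}+n^{-2/p}K^{1-2A}\big)\to0.$$

By (R.1) and (R.2), $Fu=0$, so $\sqrt NF_Nu=O_P(1)$. Lemma A.4 therefore applies to both $F_S$ and $F_N$. The two Gaussian laws have the same covariance, and their means differ by $o_P(1)$. Thus $\|\pi_S-\pi\|_{TV}\to0$ in probability, and hence in expectation. Exchangeability gives the statement about the average. □

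**Proof of Theorem 3.4.** Replacing $n_N$ by $\max(n_N,\lceil\log N\rceil)$ preserves the hypothesis, so assume that $n_N\to\infty$. Choose $N_j\to\infty$ such that $n_j=n_{N_j}$ satisfies

$$n_j^{1/2+s/p}N_j^{-1/2}\leqslant8^{-j}.$$

Put $R_j=\lceil(2n_j)^{1/p}\rceil$. Let $\varphi$ be a smooth function with compact support in $(0,1)^p$ and integral one. With independent fair signs $\xi_{j,a}$, independent also of the data and the rules, define

$$g(x)=x_1+\sum_{j\geqslant1}2^{-j}R_j^{-s}\sum_{a\in\{0,\dots,R_j-1\}^p}\xi_{j,a}\,\varphi(R_jx-a).$$

The $j$-th term has $C^s$ norm $O(2^{-j})$, with the sup norm when $s=0$. Thus $g\in C^s$ for all signs. Also $g$ is nonconstant, because it equals $x_1$ on the boundary of the cube.

Condition on $Q=Q_{N_j}$. At least $R_j^p/2$ cells of side $1/R_j$ have no atom of $Q$ in their interior. Condition also on all signs except the level-$j$ signs of these cells. Then $(Q-F)g$ is a constant plus $2^{-j}R_j^{-s-p}$ times a sum of at least $R_j^p/2$ independent signs. A sum of $M$ signs takes any one value with probability at most $M^{-1/2}$. Therefore

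$$P\big\{|(Q-F)g|\leqslant2^jN_j^{-1/2}\big\}\leqslant\sqrt2\big(R_j^{-p/2}+4^jR_j^{s+p/2}N_j^{-1/2}\big)\longrightarrow0.$$

By Fatou's lemma, we can fix the signs so that, along a subsequence, $\sqrt N|(Q_N-F)g|\to\infty$ in probability.

Take $f(x|\theta)=\exp\{\theta g(x)-\psi(\theta)\}$, where $\psi(\theta)=\log Fe^{\theta g}$, with the uniform prior on $[-1,1]$. This model is regular and correctly specified, with $\theta_0=0$ and score $g-Fg$. Moreover, $\psi'(0)=Fg$ and $c\leqslant\psi''\leqslant c'$ on $[-1,1]$ for some $c,c'>0$.

For any $Q$, the density of $\pi_Q$ is proportional to $e^{-U}$, where $U(\theta)=N\{\psi(\theta)-\theta Qg\}$. Its mode $\theta_Q$ satisfies

$$\min\{1,|(Q-F)g|/c'\}\leqslant|\theta_Q|\leqslant|(Q-F)g|/c.$$

Convexity gives $(\theta-\theta_Q)U'(\theta)\geqslant cN(\theta-\theta_Q)^2$. Integration by parts shows that the left side has $\pi_Q$-expectation at most one. Hence

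$$\int(\theta-\theta_Q)^2\,\pi_Q(d\theta)\leqslant\frac1{cN}.$$

Along the chosen subsequence, $\sqrt N|\theta_{Q_N}|\to\infty$ in probability, whereas $\sqrt N\theta_{F_N}=O_P(1)$. By Chebyshev's inequality, the two posteriors concentrate on disjoint intervals. Their total variation distance therefore tends to one in probability. □

**Proofs of Corollaries 3.5 and 4.1.** Suppose that two unnormalized log densities differ by at most $\Delta$, up to an additive constant. The ratio of the normalized densities then lies in $[e^{-2\Delta},e^{2\Delta}]$. The total variation distance is thus at most $\min(1,e^{2\Delta}-1)\leqslant7\Delta$.

For Corollary 3.5, apply this with Proposition 3.2(iii), noting that $K\geqslant N^\delta$.

For Corollary 4.1, rescale $T$ to take values in $[-1,1]^d$. Some convolution power of its law dominates a bounded, integrable, nonzero function $f_1\geqslant0$. Since $f_1*f_1$ is continuous and nonzero, (M) holds with twice that power. Apply Theorem 3.1 with exponent $A+2$. As $\Theta$ is bounded, every shard has $\Delta=O(NK^{-A-2})=O(N^{-A-1})$. □

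**Proof of Remark 3.6.** The energy distance is the squared norm of the difference of two measures under a linear embedding into a Hilbert space [15]. The decomposition (A.1) holds in that space, with independent centred terms. The energy distance between a block and its group is at most twice the diameter of the group. By (A.2), the expected energy distance between $F_S$ and $F_N$ is therefore at most $Ch/n\leqslant Cn^{-1-1/p}$.

Finally, given the data, the errors $a_j=(F_{S_j}-F_N)g$ are exchangeable and sum to zero. Hence $Ea_1a_2=-Ea_1^2/(K-1)$, which gives the identity. □
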